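\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage{algorithm,algpseudocode}
\allowdisplaybreaks
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Initialize:}}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\LL}{\mathbb{L}}

\begin{document}

\title{Communication-Optimal Federated Learning Using\\ Accelerated Censored Heavy Ball Descent}
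\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Censoring lets a worker in a distributed learning system withhold an uninformative gradient. For a smooth and strongly convex objective with condition number $\kappa=L/\mu$, the censored heavy ball (CHB) method of Chen, Blum and Sadler is known to converge at the rate $1-\Theta(1/\kappa)$ and, under a condition on the local smoothness constants $L_m$, to save half of the transmissions. We develop an accelerated censored heavy ball (ACHB) method, in which workers decide in turn and adapt their own thresholds. For convex local functions, ACHB converges at the rate $1-1/(40\sqrt{\kappa})$, and it reaches a small relative error $\epsilon$ with $\mathcal{O}(\sqrt{1+L_m/\mu}\,\log(1/\epsilon))$ transmissions from each worker $m$. The method is deterministic. Among linear-span methods this count is optimal up to a universal constant, simultaneously for all workers with $L_m\ge2\mu$. With $M$ equally smooth workers, the total is smaller by a factor of order $\sqrt{M}$ than what any deterministic method can achieve if the server chooses who transmits. A simpler variant attains an accelerated rate under exactly the hypotheses used for CHB.
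\end{abstract}

\section{Introduction}

When training data is spread over phones, vehicles or sensors, the cost of learning is often dominated by the radio. The usual formulation is
\begin{align}\label{prob}
\min_{\bt\in\mathbb{R}^d} f(\bt),\qquad f(\bt)\triangleq\sum_{m\in\cM}f_m(\bt),
\end{align}
where the local function $f_m$ is known only to worker $m\in\cM=\{1,\dots,M\}$ and a server combines what the workers send. We take $f$ to be $L$-smooth and $\mu$-strongly convex, put $\kappa=L/\mu$, and write $L_m$ for the smoothness constant of $f_m$. We study two costs. The first is the number of iterations, each of which requires one gradient evaluation per worker. The second is the number of transmissions that each worker makes. This paper gives a deterministic censoring method for which both costs have the optimal order.

\subsection{Prior Art}

Censoring originates in distributed detection \cite{rago}. In server-worker learning it underlies the lazily aggregated gradient (LAG) method \cite{lag}, whose proven savings come from workers with small $L_m$. It has been combined with quantization \cite{laq} and with error feedback \cite{lena}. Richt\'arik et al.\ \cite{3pc} simplified and strengthened the convergence theory, obtaining rates of gradient descent type, and noted the difficulty of estimating how often a worker skips. Our starting point is the CHB method of Chen, Blum and Sadler \cite{chb}. Their Theorem~1 gives the rate $1-\Theta(1/\kappa)$, and their Lemma~2 shows that a worker with sufficiently small $L_m$ transmits in at most half of the iterations. The resulting guarantee is $\mathcal{O}(M\kappa\log(1/\epsilon))$ transmissions for relative error $\epsilon$.

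A second approach is to reduce the number of iterations. Nesterov's method needs $\mathcal{O}(\sqrt{\kappa}\log(1/\epsilon))$ iterations, which is optimal for first-order methods \cite{nesterov}. No constant tuning of the heavy ball method achieves this in general \cite{goujaud}. The closest accelerated censoring method we know of is DLAG \cite{dlag}. It works on a dual problem, so it needs strongly convex local functions and an inner local solver. Its proven savings depend on differences between the local strong convexity constants and vanish when these are equal.

A third approach is to let the server poll only some of the workers. Gradient sliding evaluates each summand at its own accelerated frequency. This was shown for two summands in \cite{ags}, and for $M$ summands with an overhead of $6^M$ in \cite{kb}. An overhead that grows with $M$ is unavoidable: Woodworth and Srebro \cite{ws} proved that for $L_m=L/M$ no deterministic polling method improves on the order $M\sqrt{\kappa}$ of uncensored acceleration. Random polling does better \cite{lanzhou,katyusha}. The method of Jin, Sidford and Tian \cite{jst} makes the \emph{expected} error small with $M+\sum_m\sqrt{L_m/\mu}$ queries, up to a logarithmic factor. We know of no earlier deterministic method, censored or not, that reaches this number of transmissions.

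\textbf{Our contributions.} We propose ACHB and prove in Theorem~\ref{main} that, for convex local functions, it converges at the rate $1-1/(40\sqrt\kappa)$ while worker $m$ transmits at most $k\sqrt{(\mu+3L_m)/L}+\log_2(8M)$ times in $k$ iterations. The bound holds on every run and needs no heterogeneity among the workers. Censoring thus goes below the lower bound for deterministic polling, and it attains with certainty, worker by worker, the count known for random polling. Theorem~\ref{lower} is a matching lower bound. Theorem~\ref{main} uses two things that \cite[Theorem~1]{chb} does not: convexity of each $f_m$, and sequential decisions within an iteration. Theorem~\ref{general} shows that neither is needed for the accelerated rate alone.

\textbf{Notation.} Vectors are written in bold, $\|\cdot\|$ is the Euclidean norm, and $[a]_+=\max\{a,0\}$. The minimizer of \eqref{prob} is $\bt^*$, and $f^*=f(\bt^*)$. A point $\bt$ is an \emph{$\epsilon$-solution} if $f(\bt)-f^*\le\epsilon\,(f(\bt^0)-f^*)$, where $\bt^0$ is the starting point.

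\section{Accelerated censored heavy ball method}

We first recall CHB \cite{chb}. With $\nabla^k$ the sum of the most recently transmitted local gradients, its update is
\begin{align}\label{chbupdate}
\textbf{CHB-update}\qquad \bt^{k+1}=\bt^k-\alpha\nabla^k+\beta(\bt^k-\bt^{k-1}).
\end{align}
A worker is silent when its gradient has changed, since its last transmission, by at most a fixed multiple of $\|\bt^k-\bt^{k-1}\|$. ACHB differs in three ways. A worker measures its new information at the point toward which the iterate is heading. Each transmission moves that point at once, so that workers with similar information can stay silent. Finally, each worker adapts its own threshold.

The constants of the method are
\begin{align}\label{params}
r=\frac{1}{20\sqrt\kappa},\qquad w_m=\Big(1+\frac{3L_m}{\mu}\Big)^{-1/2},\qquad \chi_m=\frac{9r}{w_m},\qquad I=M+1.
\end{align}
Worker $m$ stores an affine lower bound $\ell_m^k$ of $f_m$ and a threshold $\eta_m^k>0$. All nodes know the iterate $\bt^k$, a momentum point $\bz^k$, and the stale gradient $\nabla^k=\sum_m\nabla\ell_m^k$. At the start of iteration $k$ they form
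\begin{align}\label{vy}
\bv=\Big(1-\frac r2\Big)\bz^k+\frac r2\bt^k,\qquad \by=(1-r)\bt^k+r\bv .
\end{align}
We omit the index $k$ on quantities used within a single iteration. Worker $m$ evaluates $f_m$ and $\nabla f_m$ at $\by$ only, and forms its \emph{innovation}
\begin{align}\label{innov}
s_m(\bu)\triangleq f_m(\by)+\langle\nabla f_m(\by),\bu-\by\rangle-\ell_m^k(\bu).
\end{align}
This is an affine function with slope $\bd_m=\nabla f_m(\by)-\nabla\ell_m^k$. A transmission consists of the vector $\bd_m$ and the scalar $s_m(\by)$, and the server relays it to all workers.

Next we describe the point at which innovations are tested. Put
\begin{align}\label{sigma}
b_m=\frac{w_m^2\|\bd_m\|^2}{2\mu},\qquad \sigma_m(\bu)=w_ms_m(\bu)+b_m,\qquad p(\bu)=r\langle\nabla^k,\bu-\bv\rangle .
\end{align}
If $\cS$ is the set of workers that have transmitted so far in this iteration and $\tau\in[0,1]$, the \emph{test point} is
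\begin{align}\label{test}
\bu(\tau,\cS)\triangleq\arg\min_{\bu}\{J_\cS(\bu)+\tau p(\bu)\}\quad\text{with}\quad
J_\cS(\bu)\triangleq\frac\mu2\|\bu-\bv\|^2+\sum_{m\in\cS}[\sigma_m(\bu)]_+ .
\end{align}
Every node can compute it from the relayed messages. The optimality conditions for $\bu=\bu(\tau,\cS)$ state that there are multipliers $\lambda_m\in[0,1]$, $m\in\cS$, with
\begin{align}\label{kkt}
\mu(\bu-\bv)+\tau r\nabla^k+\sum_{m\in\cS}\lambda_mw_m\bd_m=\mathbf{0},\qquad \lambda_m\sigma_m(\bu)=[\sigma_m(\bu)]_+ .
\end{align}
The multipliers solve a box-constrained quadratic program in $|\cS|$ variables. If they are not unique, all nodes take those of least norm. A worker $m\notin\cS$ stays silent at the test point $\bu$ if it satisfies the \textbf{ACHB-skip-transmission condition}
\begin{align}\label{skip}
w_ms_m(\bu)\le\eta_m^k .
\end{align}

Setting $\tau=1$ immediately could throw the test point far from its final position and provoke useless transmissions. We therefore use stages $i=0,\dots,I$ with $\tau=i/I$. In each stage the workers take turns until \eqref{skip} holds for all $m\notin\cS$. A worker transmits at most once per iteration, so every stage terminates. Let $\cS_i$ and $\bu_i$ be the set and the test point at the end of stage $i$. Let $\cM^k=\cS_I$, let $\lambda_m$ be the multipliers of $\bu_I$, and put $\lambda_m=0$ for $m\notin\cM^k$. Let $j$ be the first index that minimizes $p(\bu_i)$ over $i=0,\dots,I$. The iteration ends with
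\begin{align}
\textbf{ACHB-update}\qquad
&\bt^{k+1}=(1-r)\bt^k+r\bu_j, && \bz^{k+1}=\bu_I,\label{up1}\\
&\ell_m^{k+1}=\ell_m^k+\lambda_ms_m, && \nabla^{k+1}=\nabla^k+\sum_{m\in\cM^k}\lambda_m\bd_m,\label{up2}
\end{align}
and with the threshold update
\begin{align}\label{up3}
\eta_m^{k+1}=\begin{cases}2(1-\chi_m)\eta_m^k,& m\in\cM^k,\\ (1-\chi_m)\eta_m^k,& m\notin\cM^k.\end{cases}
\end{align}
If nobody transmits in iterations $k-1$ and $k$, then \eqref{up1} is exactly \eqref{chbupdate} with $\alpha=r^2/\mu$ and $\beta=(1-r)(1-r/2)$. Apart from two initial broadcasts, the server sends at most one message per worker transmission, so our counts also bound the number of downlink broadcasts. Algorithm~\ref{alg} lists the steps. We assume $\nabla f(\bt^0)\ne\mathbf{0}$, since otherwise $\bt^0=\bt^*$.

\begin{algorithm}
\caption{ACHB}\label{alg}
\begin{algorithmic}[1]
\Require $\bt^0$ and the constants in \eqref{params}.
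\Ensure Each worker transmits $\nabla f_m(\bt^0)$ and takes $\ell_m^0$ to be the tangent of $f_m$ at $\bt^0$. The server broadcasts $\nabla^0=\nabla f(\bt^0)$. Set $\bz^0=\bt^0$ and $\eta_m^0=2\|\nabla^0\|^2/(\mu M)$.
\For{$k=0,1,2,\dots$}
\State All nodes compute \eqref{vy} and set $\cS=\emptyset$. Each worker forms \eqref{innov}.
\For{$i=0,1,\dots,I$}
\While{some $m\notin\cS$ violates \eqref{skip} at $\bu(i/I,\cS)$}
\State The first such worker transmits $s_m$, the server relays it, and $m$ is added to $\cS$.
\EndWhile
\State Record $\cS_i=\cS$ and $\bu_i=\bu(i/I,\cS)$.
\EndFor
\State Update via \eqref{up1}--\eqref{up3}.
\EndFor
\end{algorithmic}
\end{algorithm}

Several ingredients have precedents. The coupling of $\bt^k$ and $\bz^k$ is Nesterov's \cite{nesterov}. Aggregating affine lower bounds with the multipliers of a quadratic program comes from bundle methods \cite{kiwiel,lanbundle}. Giving a fresh gradient difference an enlarged weight is a device of randomized methods \cite{lanzhou,jst}. Trigger variables that have their own dynamics and enter a Lyapunov function are used in event-triggered control \cite{girard}. What is new here is the test \eqref{skip}, together with the proof that each transmission it triggers pays for the doubling in \eqref{up3}.

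\section{Convergence and communication analysis}

We now bound the error of ACHB and the number of its transmissions under the following assumptions.

\begin{assumption}\label{a1}
The function $f$ is $L$-smooth and $\mu$-strongly convex with $\mu>0$. That is, for all $\bx,\bh$,
\[
\tfrac\mu2\|\bh\|^2\le f(\bx+\bh)-f(\bx)-\langle\nabla f(\bx),\bh\rangle\le\tfrac L2\|\bh\|^2 .
\]
\end{assumption}

\begin{assumption}\label{a2}
Each $f_m$ is convex and $L_m$-smooth with $L_m>0$. That is, for all $\bx,\bh$,
\[
0\le f_m(\bx+\bh)-f_m(\bx)-\langle\nabla f_m(\bx),\bh\rangle\le\tfrac{L_m}2\|\bh\|^2 .
\]
\end{assumption}

The linearization errors of the $f_m$ are nonnegative and add up to that of $f$, so we may and do take $L_m\le L$. The constants in \eqref{params} then satisfy
\begin{align}\label{facts}
w_m\le1,\qquad \frac{r}{w_m}\le\frac1{10},\qquad \chi_m\le\frac9{10},\qquad \frac{w_m^2L_m}{\mu}\le\frac13,\qquad 2Lr^2=\frac{\mu}{200}.
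\end{align}
Let $D_m^k\triangleq f_m-\ell_m^k$ be the error of the stored model. Our Lyapunov function is
\begin{align}\label{lyap}
\LL^k\triangleq f(\bt^k)-f^*+\frac\mu2\|\bz^k-\bt^*\|^2+\sum_{m\in\cM}\Big(D_m^k(\bt^k)+w_mD_m^k(\bt^*)+\frac{\eta_m^k}{4}\Big).
\end{align}

\begin{lemma}\label{descent}
Under Assumptions \ref{a1} and \ref{a2}, the functions $D_m^k$ are nonnegative, and $\LL^{k+1}\le(1-r/2)\,\LL^k$ for every $k\ge0$.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:descent}.
\end{IEEEproof}

The thresholds are part of $\LL^k$, so Lemma~\ref{descent} keeps them bounded. A threshold doubles at each transmission and decays only at the rate $\chi_m$. This limits how often a worker can transmit and leads to the main result.

\begin{theorem}[\textbf{rate and transmissions}]\label{main}
Under Assumptions \ref{a1} and \ref{a2}, the Lyapunov function \eqref{lyap} converges Q-linearly with factor $1-1/(40\sqrt\kappa)$, and for every $k\ge0$,
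\begin{align}\label{rate}
f(\bt^k)-f^*\le4\kappa\Big(1-\frac1{40\sqrt\kappa}\Big)^k\big(f(\bt^0)-f^*\big).
\end{align}
The number $N_m(k)$ of transmissions of worker $m$ in the initialization and the first $k$ iterations satisfies
\begin{align}\label{count}
N_m(k)\le k\sqrt{\frac{\mu+3L_m}{L}}+\log_2(8M).
\end{align}
In particular, for $\epsilon\in(0,1)$, ACHB finds an $\epsilon$-solution in $K=\lceil40\sqrt\kappa\ln(4\kappa/\epsilon)\rceil$ iterations, with
\begin{align}\label{complexity}
N_m(K)\le40\sqrt{1+\frac{3L_m}{\mu}}\,\ln\frac{4\kappa}{\epsilon}+\log_2(32M)\qquad\text{for every }m\in\cM .
\end{align}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:main}.
\end{IEEEproof}

Outside the logarithms, \eqref{complexity} does not depend on the number or the smoothness of the other workers. We next show that it cannot be improved within a class that contains LAG, CHB and ACHB.

\begin{definition}\label{span}
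At any time, let $W$ be the span of the vectors transmitted so far by the workers. A method is a \emph{linear-span method} if it evaluates gradients only at points of $\bt^0+W$, its output lies in $\bt^0+W$, and each vector sent by worker $m$ lies in the span of $W$ and the gradients of $f_m$ evaluated so far. The decisions to transmit may be arbitrary and randomized, and scalars may be exchanged for free.
\end{definition}

\begin{theorem}[\textbf{lower bound}]\label{lower}
Let $0<\mu<\max_mL_m\le L$ and $0<\epsilon<1/(2M\kappa)$. There is a quadratic problem, in a sufficiently large dimension, that satisfies Assumptions \ref{a1} and \ref{a2} and has the following property. Whenever a linear-span method started at $\bt^0=\mathbf{0}$ outputs an $\epsilon$-solution, every worker $m$ has made at least
\begin{align}\label{lb}
\frac14\Big(\sqrt{\frac{L_m}{\mu}}-1\Big)\ln\frac1{2M\kappa\epsilon}
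\end{align}
transmissions.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:lower}, which applies the block construction of \cite{lanzhou} to transmissions.
\end{IEEEproof}

For $\epsilon\le(2M\kappa)^{-2}$ and $L_m\ge2\mu$, both \eqref{complexity} and \eqref{lb} are $\Theta(\sqrt{L_m/\mu}\log(1/\epsilon))$ with universal constants. Definition~\ref{span} excludes methods in which workers run private local solvers, and we claim no lower bound for those.

Theorem~\ref{main} also separates censoring from polling. Let $L_m=L/M$, $M\ge2$, $\kappa>73$ and $\epsilon<1/(3\kappa)$. By \cite[Theorem~4]{ws}, a deterministic method that learns about \eqref{prob} only by querying summands of its choice needs $\Omega(M\sqrt\kappa\log(1/(\kappa\epsilon)))$ queries in the worst case. For $\kappa\ge M$, ACHB uses $\mathcal{O}(\sqrt{M\kappa}\log(\kappa/\epsilon))$ transmissions. There is no contradiction, because a censoring worker sees its gradient before it decides whether to send it.

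Finally, we return to the exact setting of \cite[Theorem~1]{chb}, where the $f_m$ are arbitrary differentiable functions and all workers decide simultaneously after one broadcast. Here we combine Nesterov's method with error feedback \cite{stich}, which was paired with censoring in \cite{lena} and with acceleration in \cite{qian}. Let $\nu=1/(2\sqrt\kappa)$ and $\rho=1-\nu$. Start from $\bx^0=\bz^0=\bt^0$ and $\bh_m^{-1}=\be_m^{-1}=\nabla^{-1}=\mathbf{0}$. In iteration $k$ the server broadcasts $\bt^k$ and $\|\nabla^{k-1}\|$. Worker $m$ is silent if
\begin{align}\label{skip2}
\|\bxi_m^k\|\le\frac{\|\nabla^{k-1}\|}{16M},\qquad\text{where}\quad \bxi_m^k\triangleq\nabla f_m(\bt^k)+\rho\,\be_m^{k-1}-\bh_m^{k-1},
\end{align}
and then sets $(\bh_m^k,\be_m^k)=(\bh_m^{k-1},\bxi_m^k)$. Otherwise it transmits $\bxi_m^k$ and sets $(\bh_m^k,\be_m^k)=(\bh_m^{k-1}+\bxi_m^k,\mathbf{0})$. With $\nabla^k=\sum_m\bh_m^k$, the server computes
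\begin{align}\label{up4}
\bx^{k+1}=\bt^k-\frac{\nabla^k}{L},\qquad \bz^{k+1}=\rho\bz^k+\nu\bt^k-\frac\nu\mu\nabla^k,\qquad \bt^{k+1}=\frac{\bx^{k+1}+\nu\bz^{k+1}}{1+\nu}.
\end{align}

\begin{theorem}[\textbf{arbitrary local functions}]\label{general}
Under Assumption \ref{a1} alone, the method \eqref{skip2}--\eqref{up4} satisfies
\[
f(\bt^k)-f^*\le8\kappa\Big(1-\frac1{2\sqrt\kappa}\Big)^k\big(f(\bt^0)-f^*\big)\qquad\text{for all }k\ge0 .
\]
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:general}.
\end{IEEEproof}

The relative tolerance in \eqref{skip2} does not shrink as $\kappa$ grows. We do not claim \eqref{count} for this variant.

\section{Numerical examples}

This section evaluates the proven bounds; no simulations are reported. Take $L_m=L/M$ and $\kappa\ge M$. By \eqref{count}, the long-run fraction of iterations in which a given worker transmits is at most $2/\sqrt M$. This is $20\%$ for $M=100$ and $2\%$ for $M=10^4$, whereas the guarantee of \cite[Lemma~2]{chb} is at best $50\%$. Table~\ref{tab} compares the totals.

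We have not optimized the constants. The contraction factor of Theorem~\ref{main} is smaller than $1-1/\kappa$ once $\kappa>1600$, and that of Theorem~\ref{general} is smaller once $\kappa>4$.

\begin{table}[ht]
\centering
\caption{Total worker transmissions for $L_m=L/M$ and $\kappa\ge M$, without logarithmic factors.}\label{tab}
\begin{tabular}{lll}
\toprule
Method & Transmissions & Error guarantee\\
\midrule
CHB \cite{chb} & $\mathcal{O}(M\kappa)$ & every run\\
Nesterov's method \cite{nesterov} & $\mathcal{O}(M\sqrt\kappa)$ & every run\\
Any deterministic polling \cite{ws} & $\Omega(M\sqrt\kappa)$ & (lower bound)\\
Random polling \cite{lanzhou,katyusha,jst} & $\mathcal{O}(\sqrt{M\kappa})$ & in expectation\\
\textbf{ACHB} (Theorem \ref{main}) & $\mathcal{O}(\sqrt{M\kappa})$ & every run\\
Any linear-span method, $\kappa\ge2M$ (Theorem \ref{lower}) & $\Omega(\sqrt{M\kappa})$ & (lower bound)\\
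\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

For strongly convex sums of smooth convex functions, censoring is compatible with the optimal order of iterations, and it deterministically reduces the transmissions of each worker to the order set by that worker's own smoothness constant. The price is local computation and coordination: every worker evaluates a gradient in every iteration, solves small quadratic programs, and waits for its turn. Our bounds count messages and do not measure latency. It remains open whether \eqref{complexity} can be attained deterministically at the accelerated rate when all workers decide simultaneously. The optimal count for nonconvex local functions is also not determined here.

\appendices

\section{A Lemma on the Value of a Transmission}

Fix an iteration $k$ and write $\eta_m=\eta_m^k$. Define
\[
P_i=J_{\cS_i}(\bu_i)+\frac iI\,p(\bu_i),\qquad G=P_I-p(\bu_j),\qquad B=\sum_{m}\lambda_mb_m .
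\]
Thus $P_i$ is the optimal value of \eqref{test} at the end of stage $i$.

\begin{lemma}\label{gain}
In every iteration of ACHB,
\begin{align}\label{gaineq}
G+\frac B2\ \ge\ \frac14J_{\cS_j}(\bu_j)+\frac14\sum_{m\in\cM^k}\eta_m .
\end{align}
\end{lemma}
\begin{IEEEproof}
Let $Q=J_\cS+\tau p$ have minimizer $\bu$. Since $Q$ is $\mu$-strongly convex,
\begin{align}\label{sc}
Q(\bx)\ge Q(\bu)+\frac\mu2\|\bx-\bu\|^2\qquad\text{for all }\bx .
\end{align}
We follow the optimal value through the two kinds of step in an iteration.

Suppose that worker $m$ transmits at $\bu$. By \eqref{sc} and \eqref{sigma}, for all $\bx$,
\begin{align*}
Q(\bx)+[\sigma_m(\bx)]_+&\ge Q(\bu)+\frac\mu2\|\bx-\bu\|^2+w_ms_m(\bu)+w_m\langle\bd_m,\bx-\bu\rangle+b_m\\
&=Q(\bu)+w_ms_m(\bu)+\frac\mu2\Big\|\bx-\bu+\frac{w_m}{\mu}\bd_m\Big\|^2 .
\end{align*}
Because \eqref{skip} fails, the transmission raises the optimal value by at least $\eta_m$.

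Suppose instead that a stage $i\ge1$ begins, so that $\bu=\bu_{i-1}$ and $p/I$ is added to $Q$. Put $E=r^2\|\nabla^k\|^2/(2\mu I)$. By \eqref{sc}, the new optimal value is at least
\[
P_{i-1}+\min_{\bx}\Big\{\frac\mu2\|\bx-\bu_{i-1}\|^2+\frac{p(\bx)}I\Big\}=P_{i-1}+\frac{p(\bu_{i-1})-E}{I}\ge P_{i-1}+\frac{p(\bu_j)-E}{I},
\]
where the last step uses the choice of $j$.

The optimal value starts at $\min J_\emptyset=0$. Hence $P_0\ge\sum_{m\in\cS_0}\eta_m$ and
\[
P_i\ge P_{i-1}+\frac{p(\bu_j)-E}{I}+\sum_{m\in\cS_i\setminus\cS_{i-1}}\eta_m,\qquad i=1,\dots,I .
\]
Summing over all $i$ gives $G+E\ge\sum_{m\in\cM^k}\eta_m$. Summing over $i>j$ gives
\[
P_I\ge P_j+(1-j/I)\,p(\bu_j)-E=J_{\cS_j}(\bu_j)+p(\bu_j)-E,
\]
that is, $G+E\ge J_{\cS_j}(\bu_j)$. Averaging the two bounds yields
\begin{align}\label{GE}
G+E\ge\frac12J_{\cS_j}(\bu_j)+\frac12\sum_{m\in\cM^k}\eta_m .
\end{align}

It remains to bound $E$. Equation \eqref{kkt} with $\tau=1$ expresses $-r\nabla^k$ as a sum of at most $M+1=I$ vectors. The Cauchy--Schwarz inequality gives
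\[
E\le\frac\mu2\|\bu_I-\bv\|^2+\sum_m\lambda_m^2b_m\le J_{\cS_I}(\bu_I)+B\le G+B,
\]
where the last step uses $p(\bu_I)\ge p(\bu_j)$. Inserting this in \eqref{GE} and dividing by two proves \eqref{gaineq}.
\end{IEEEproof}

\section{Proof of Lemma \ref{descent}}\label{app:descent}

By \eqref{innov} and \eqref{up2}, $\ell_m^{k+1}$ is a convex combination of $\ell_m^k$ and a tangent of the convex function $f_m$. Since $\ell_m^0$ is a tangent, induction gives $D_m^k\ge0$. The thresholds are positive by \eqref{facts}. Write $\LL^k=\Phi^k+\Psi^k+\frac14\sum_m\eta_m^k$ with
\[
\Phi^k=f(\bt^k)-f^*+\sum_mD_m^k(\bt^k),\qquad \Psi^k=\frac\mu2\|\bz^k-\bt^*\|^2+\sum_mw_mD_m^k(\bt^*).
\]
Let $\ell=\sum_m\ell_m^k$ and $\bh=\bt^{k+1}-\by=r(\bu_j-\bv)$. Then
\begin{align}\label{phidef}
\Phi^k=(2f-\ell)(\bt^k)-f^*,\qquad \Phi^{k+1}=(2f-\ell)(\bt^{k+1})-f^*-\sum_m\lambda_ms_m(\bt^{k+1}).
\end{align}

\emph{Step 1: the term $\Phi$.} The tangent of $f$ at $\by$ is $t=\ell+\sum_ms_m$. We have $t\le f$ and $f(\bt^{k+1})\le t(\bt^{k+1})+\frac L2\|\bh\|^2$. Since $2t-\ell$ is affine, \eqref{up1} gives
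\begin{align}\label{s1}
(2f-\ell)(\bt^{k+1})\le(1-r)(2f-\ell)(\bt^k)+r\ell(\bu_j)+2r\sum_ms_m(\bu_j)+L\|\bh\|^2 .
\end{align}

If a nonnegative function $\psi$ satisfies the quadratic upper bound of Assumption~\ref{a2} with constant $\Lambda$, then $\|\nabla\psi(\by)\|^2\le2\Lambda\psi(\by)$. This follows by evaluating that bound at $\by-\nabla\psi(\by)/\Lambda$. We use this fact twice.

First take $\psi=D_m^k$ and $\Lambda=L_m$. Here $\psi(\by)=s_m(\by)$ and $\nabla\psi(\by)=\bd_m$, so \eqref{facts} gives
\[
b_m\le \frac{w_m^2L_m}{\mu}\,s_m(\by)\le \frac13 s_m(\by).
\]
Next take $\psi=\sum_m\lambda_mD_m^k$, so that $\psi(\by)\ge3B$. The linearization error of $\psi$ is at most that of $f$, because $\lambda_m\in[0,1]$ and each $f_m$ is convex. So we may take $\Lambda=L$, and Young's inequality gives
\begin{align}\label{s2}
\sum_m\lambda_ms_m(\bt^{k+1})=\psi(\by)+\langle\nabla\psi(\by),\bh\rangle\ge\psi(\by)-\frac{\|\nabla\psi(\by)\|^2}{4L}-L\|\bh\|^2\ge\frac32B-L\|\bh\|^2 .
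\end{align}
Combining \eqref{phidef}--\eqref{s2},
\begin{align}\label{phi}
\Phi^{k+1}\le(1-r)\Phi^k+r\big(\ell(\bu_j)-f^*\big)+2r\sum_ms_m(\bu_j)+2L\|\bh\|^2-\frac32B .
\end{align}

\emph{Step 2: the term $\Psi$.} Consider the quadratic function
\[
R(\bx)=\frac\mu2\|\bx-\bv\|^2+p(\bx)+\sum_m\lambda_m\sigma_m(\bx).
\]
By \eqref{kkt}, its minimizer is $\bz^{k+1}=\bu_I$ and its minimum is $P_I=G+p(\bu_j)$. Therefore $R(\bt^*)=G+p(\bu_j)+\frac\mu2\|\bz^{k+1}-\bt^*\|^2$. Since $p(\bt^*)-p(\bu_j)=r(\ell(\bt^*)-\ell(\bu_j))$, this reads
\[
\frac\mu2\|\bz^{k+1}-\bt^*\|^2-\sum_m\lambda_mw_ms_m(\bt^*)=\frac\mu2\|\bv-\bt^*\|^2+r\big(\ell(\bt^*)-\ell(\bu_j)\big)+B-G .
\]
Add $\sum_mw_mD_m^k(\bt^*)$ to both sides, and use $D_m^{k+1}=D_m^k-\lambda_ms_m$ and $\ell(\bt^*)=f^*-\sum_mD_m^k(\bt^*)$. We obtain
\[
\Psi^{k+1}=\frac\mu2\|\bv-\bt^*\|^2+\sum_m(w_m-r)D_m^k(\bt^*)-r\big(\ell(\bu_j)-f^*\big)+B-G .
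\]
By \eqref{vy}, convexity of the squared norm, and $\frac\mu2\|\bt^k-\bt^*\|^2\le f(\bt^k)-f^*\le\Phi^k$,
\[
\frac\mu2\|\bv-\bt^*\|^2\le\Big(1-\frac r2\Big)\frac\mu2\|\bz^k-\bt^*\|^2+\frac r2\Phi^k .
\]
Also $w_m-r\le(1-r/2)w_m$, because $w_m\le1$. Hence
\begin{align}\label{psi}
\Psi^{k+1}\le\Big(1-\frac r2\Big)\Psi^k+\frac r2\Phi^k-r\big(\ell(\bu_j)-f^*\big)+B-G .
\end{align}

\emph{Step 3: the censoring error.} At the end of stage $j$ we have $w_ms_m(\bu_j)\le\eta_m^k$ for $m\notin\cS_j$. For $m\in\cS_j$ we have $w_ms_m(\bu_j)\le[\sigma_m(\bu_j)]_+$. By \eqref{facts}, $2r/w_m\le1/4$ and $2L\|\bh\|^2\le\frac14\cdot\frac\mu2\|\bu_j-\bv\|^2$. Thus
\begin{align}\label{cens}
2r\sum_ms_m(\bu_j)+2L\|\bh\|^2\le\frac14J_{\cS_j}(\bu_j)+\sum_m\frac{2r}{w_m}\eta_m^k .
\end{align}
Adding \eqref{phi} and \eqref{psi}, and then applying \eqref{cens} and Lemma~\ref{gain}, gives
\begin{align}\label{sum}
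\Phi^{k+1}+\Psi^{k+1}\le\Big(1-\frac r2\Big)(\Phi^k+\Psi^k)+\sum_m\frac{2r}{w_m}\eta_m^k-\frac14\sum_{m\in\cM^k}\eta_m^k .
\end{align}

\emph{Step 4: the thresholds.} By \eqref{up3},
\[
\frac14\sum_m\eta_m^{k+1}\le\frac14\sum_m\Big(1-\frac{9r}{w_m}\Big)\eta_m^k+\frac14\sum_{m\in\cM^k}\eta_m^k .
\]
When this is added to \eqref{sum}, the sums over $\cM^k$ cancel. The remaining coefficient of $\eta_m^k$ is $\frac14(1-r/w_m)\le\frac14(1-r/2)$. Therefore $\LL^{k+1}\le(1-r/2)\LL^k$.

\section{Proof of Theorem \ref{main}}\label{app:main}

Q-linear convergence is Lemma~\ref{descent} with $r/2=1/(40\sqrt\kappa)$. Let $\Gamma=\|\nabla f(\bt^0)\|^2/\mu$, so that $\eta_m^0=2\Gamma/M$. We have $D_m^0(\bt^0)=0$, $w_m\le1$, and
\[
f(\bt^0)-f^*+\sum_mD_m^0(\bt^*)=\langle\nabla f(\bt^0),\bt^0-\bt^*\rangle .
\]
Strong convexity gives $\|\bt^0-\bt^*\|\le\|\nabla f(\bt^0)\|/\mu$. Consequently
\[
\LL^0\le\Gamma+\frac\Gamma2+\frac\Gamma2=2\Gamma\le4\kappa\big(f(\bt^0)-f^*\big),
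\]
where the last step uses $\|\nabla f(\bt^0)\|^2\le2L(f(\bt^0)-f^*)$. All terms of $\LL^k$ are nonnegative, so \eqref{rate} follows.

For the same reason $\eta_m^k\le4\LL^k\le8\Gamma$. On the other hand, \eqref{up3} gives
\[
\eta_m^k=\frac{2\Gamma}{M}\,2^{N_m(k)-1}(1-\chi_m)^k .
\]
Thus $2^{N_m(k)}(1-\chi_m)^k\le8M$. If $\chi_m\le1/2$, then $1-\chi_m\ge4^{-\chi_m}$ by convexity of the exponential, and therefore
\[
N_m(k)\le2\chi_mk+\log_2(8M).
\]
If $\chi_m>1/2$, the same bound follows from $N_m(k)\le k+1$. Since $2\chi_m=\frac9{10}\sqrt{(\mu+3L_m)/L}$, we obtain \eqref{count}.

Finally, \eqref{rate} shows that $\bt^K$ is an $\epsilon$-solution. Inserting $K\le40\sqrt\kappa\ln(4\kappa/\epsilon)+1$ in \eqref{count} and using $\sqrt{(\mu+3L_m)/L}\le2$ gives \eqref{complexity}.

\section{Proof of Theorem \ref{lower}}\label{app:lower}

As in \cite{lanzhou}, we place copies of Nesterov's worst-case quadratic \cite{nesterov} on disjoint blocks of coordinates. If $L_m\le\mu$, then \eqref{lb} is not positive and we set $f_m=0$. For each other worker put
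\[
q_m=\frac{\sqrt{L_m/\mu}-1}{\sqrt{L_m/\mu}+1}\in(0,1),
\]
and choose $n\ge2$ so that $q_m^{2n}\le M\kappa\epsilon$ for all of them. Give each such worker its own block $\bx\in\mathbb{R}^n$ of $\bt$, and let
\[
f_m(\bt)=\frac{L_m-\mu}{8}\Big[(x_1-c_m)^2+\sum_{i=1}^{n-1}(x_{i+1}-x_i)^2+(1-q_m)x_n^2\Big]+\frac\mu2\|\bx\|^2,
\]
where $c_m>0$ is defined by $c_m^2\sum_{i=1}^nq_m^{2i}=1$. By Gershgorin's theorem, the Hessian of $f_m$ on its block has eigenvalues in $[\mu,L_m]$. So Assumptions \ref{a1} and \ref{a2} hold.

With the conventions $x_0=c_m$ and $x_{n+1}=q_mx_n$, the stationarity equations are
\[
\tfrac14(L_m-\mu)(2x_i-x_{i-1}-x_{i+1})+\mu x_i=0,\qquad i=1,\dots,n .
\]
Since $(1-q_m)^2/q_m=4\mu/(L_m-\mu)$, they are solved by $x_i=c_mq_m^i$. Each block of $\bt^*$ therefore has unit norm, and $\|\bt^*\|^2\le M$.

The gradient of $f_m$ vanishes outside block $m$. If that block of the argument is supported on its first $i$ coordinates, then the gradient is supported on the first $i+1$. By induction on the transmissions, after worker $m$ has transmitted $N_m$ times, block $m$ of every vector in $W$ is supported on its first $N_m$ coordinates. For $N_m<n$ the output $\bt$ thus satisfies
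\[
\|\bt-\bt^*\|^2\ge c_m^2\sum_{i=N_m+1}^nq_m^{2i}=\frac{q_m^{2N_m}-q_m^{2n}}{1-q_m^{2n}}\ge q_m^{2N_m}-q_m^{2n},
\]
and the final bound is trivial for $N_m\ge n$. By Assumption~\ref{a1}, an $\epsilon$-solution has $\|\bt-\bt^*\|^2\le\kappa\epsilon\|\bt^*\|^2\le M\kappa\epsilon$. Hence $q_m^{2N_m}\le2M\kappa\epsilon$. Taking logarithms and using $\ln(1/q_m)\le2/(\sqrt{L_m/\mu}-1)$ gives \eqref{lb}.

\section{Proof of Theorem \ref{general}}\label{app:general}

Let $\bg^k=\nabla f(\bt^k)$ and $\be^k=\sum_m\be_m^k$, with $\be^k=\mathbf{0}$ for $k<0$. Whether or not worker $m$ transmits, $\bh_m^k+\be_m^k=\nabla f_m(\bt^k)+\rho\be_m^{k-1}$. Together with \eqref{skip2}, this gives
\begin{align}\label{ef}
\nabla^k=\bg^k+\rho\be^{k-1}-\be^k,\qquad\|\be^k\|\le\tfrac1{16}\|\nabla^{k-1}\| .
\end{align}
Following the virtual iterate technique of \cite{stich}, define
\[
\tilde\bx^k=\bx^k-\frac1L(\be^{k-1}-\rho\be^{k-2}),\qquad\tilde\bz^k=\bz^k-\frac\nu\mu\be^{k-1}.
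\]
From \eqref{up4}, \eqref{ef} and $\nu^2/\mu=1/(4L)$,
\begin{gather}
\tilde\bx^{k+1}=\bt^k-\frac1L\bg^k,\qquad\tilde\bz^{k+1}=\rho\tilde\bz^k+\nu\bt^k-\frac\nu\mu\bg^k,\notag\\
(1+\nu)\bt^k-\tilde\bx^k-\nu\tilde\bz^k=\frac1L\Big(\frac54\be^{k-1}-\rho\be^{k-2}\Big).\label{mismatch}
\end{gather}
Let $U^k=f(\tilde\bx^k)-f^*+\frac\mu2\|\tilde\bz^k-\bt^*\|^2$. Smoothness gives $f(\tilde\bx^{k+1})\le f(\bt^k)-\|\bg^k\|^2/(2L)$. Expanding the square and using its convexity,
\begin{align*}
\frac\mu2\|\tilde\bz^{k+1}-\bt^*\|^2\le{}&\rho\frac\mu2\|\tilde\bz^k-\bt^*\|^2+\nu\Big[\frac\mu2\|\bt^k-\bt^*\|^2-\langle\bg^k,\bt^k-\bt^*\rangle\Big]\\
&+\nu\rho\langle\bg^k,\bt^k-\tilde\bz^k\rangle+\frac{\|\bg^k\|^2}{8L}.
\end{align*}
The bracket is at most $f^*-f(\bt^k)$ by strong convexity. Add the two bounds, and use $f(\bt^k)\le f(\tilde\bx^k)+\langle\bg^k,\bt^k-\tilde\bx^k\rangle$ and \eqref{mismatch}. This yields
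\begin{align}\label{U}
U^{k+1}\le\rho U^k-\frac3{8L}\|\bg^k\|^2+\frac1L\Big\langle\bg^k,\frac54\rho\be^{k-1}-\rho^2\be^{k-2}\Big\rangle .
\end{align}

Fix $K\ge0$. For a sequence $\mathbf{a}$ that vanishes at negative indices, put $|\mathbf{a}|^2=\sum_{k=0}^K\rho^{-k-1}\|\mathbf{a}^k\|^2$. Delaying a sequence by one step multiplies this norm by at most $\rho^{-1/2}\le\sqrt2$. Hence \eqref{ef} gives
\[
|\be|\le\frac{\sqrt2}{16}|\nabla|\le\frac1{11}\big(|\bg|+2|\be|\big),
\]
so $|\be|\le|\bg|/9$. The sequence $\frac54\rho\be^{k-1}-\rho^2\be^{k-2}$ therefore has norm at most $\frac94|\be|\le\frac14|\bg|$. Multiply \eqref{U} by $\rho^{-k-1}$, sum over $k=0,\dots,K$, and apply the Cauchy--Schwarz inequality to get
\[
0\le\rho^{-K-1}U^{K+1}\le U^0-\frac{|\bg|^2}{8L}.
\]
In particular $\|\bg^K\|^2\le8L\rho^KU^0$. The theorem follows from $f(\bt^K)-f^*\le\|\bg^K\|^2/(2\mu)$ and $U^0\le2(f(\bt^0)-f^*)$.

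\end{document}
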